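# Maximum Likelihood Learning over Fast-Mixing Parameter Sets at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the parameters of an exponential family are restricted to a convex set on which Markov chain Monte Carlo (MCMC) mixes quickly. Domke (2015) showed that the log-likelihood can then be maximized to accuracy $\epsilon$ with a number of Markov transitions roughly cubic in $1/\epsilon$. Stochastic gradient methods make this quadratic, and the known linear rates depend on a curvature constant. This paper shows that curvature is unnecessary. With $d$ parameters and mixing time $\tau$, the cost is $O(\tau d/\epsilon)$ transitions, plus a term that does not depend on $\epsilon$. The leading term has no logarithmic factor and no condition number, and it does not involve the size of the statistics or of the parameters. It also holds with the relaxation time in place of the mixing time. A matching lower bound shows that the rate is optimal, up to an absolute constant, among algorithms that use the Markov chain as a black box.

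## 1 Introduction

The likelihood of an undirected graphical model involves a partition function that is usually intractable. Domke [4] proposed to maximize the likelihood over a set $\Theta$ of parameters on which a Markov chain is known to mix quickly. He proved that projected gradient descent with sampled gradients is then a fully polynomial randomized approximation scheme, for every exponential family with bounded statistics. The effort is measured by the total number of Markov transitions. This paper determines how much effort is needed.

Let $d$ be the number of parameters and $\tau$ the mixing time, and let $R$ and $D$ bound the norms of the statistics and the parameters. Without regularization, the bound of [4] for accuracy $\epsilon$ in log-likelihood is $\tilde O(\tau R^4D^4/\epsilon^3)$.

Better bounds are available from stochastic approximation. Stochastic gradient descent [15], with one nearly exact sample per step, needs $\tilde O(\tau R^2D^2/\epsilon^2)$ transitions. Atchadé, Fort and Moulines [2] prove the rate $1/\epsilon^2$ for persistent chains and apply it to Markov random fields. Mirror descent under Markov noise is analyzed in [5, 17]. Cutting-plane methods have been used with a counting oracle [20], and with minibatches of size of order $1/\epsilon^2$ [9].

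The rate $1/\epsilon$ is known under further assumptions. These include strong convexity [15], a Polyak–Łojasiewicz inequality [19], or, asymptotically, a nonsingular Hessian at an interior optimum [18]. The analysis of contrastive divergence by Glaser, Huang and Gretton [10] uses strong convexity and a well-specified model. Such results have two drawbacks here. First, their finite-sample bounds deteriorate with the curvature, which can be arbitrarily small on a fast-mixing set. Second, the constraint matters precisely when the optimum lies on the boundary of $\Theta$. Bach and Moulines [3] obtain the rate $d/\epsilon$ without curvature for least squares. To our knowledge, $1/\epsilon^2$ is the best previous rate under the assumptions of [4].

Our main result is that, under those assumptions and at constant confidence,
$$
O\!\left(\frac{\tau_{\rm rel}\,d}{\epsilon}\right)+\tilde O\!\left(\frac{\tau d}{\sqrt\epsilon}\right)
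$$
transitions suffice. Here $\tau_{\rm rel}\le4\tau$ is the relaxation time, and $R$ and $D$ appear only inside a logarithm in the second term. We also prove a lower bound that matches the first term.

The starting point is the importance sampling identity behind the Monte Carlo likelihood of Geyer and Thompson [7]. It implies that about $1/\epsilon$ samples give a reliable cutting plane, however large their variance is. This already yields $\tilde O(\tau d/\epsilon)$. The logarithmic factors are then removed by a recursion, in which a Monte Carlo likelihood is used as a penalty in a less accurate instance of the same problem.

## 2 Setup

The main symbols are collected here.

- $d$: number of parameters
- $\Theta$: closed convex constraint set, with Euclidean projection $\Pi_\Theta$
- $R,D$: bounds $\|t(x)\|\le R$ for all $x$, and $\|\theta\|\le D$ for all $\theta\in\Theta$
- $\lambda\ge0$: ridge constant
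- $f,\theta^*$: regularized negative log-likelihood, and a minimizer in $\Theta$
- $\mathbb M_\theta$: Markov kernel with stationary distribution $p_\theta$
- $\tau,\tau_{\rm rel}$: bounds on the mixing and relaxation times (Section 3)
- $\epsilon,\delta$: accuracy in $f$, and failure probability
- $c$: an absolute constant whose value may change between occurrences

The model is
$$
p_\theta(dx)=\exp(\theta\cdot t(x)-A(\theta))\,\mu(dx),
$$
where $\mu$ is a finite base measure. If $\bar t$ is the average of $t$ over the data, the objective is
$$
f(\theta)=A(\theta)-\theta\cdot\bar t+\tfrac\lambda2\|\theta\|^2 .
$$
The data are arbitrary, and the family need not be minimal. An unbounded $\Theta$ should first be intersected with a ball that contains $\theta^*$. The schedule of [4] also requires such a radius.

The recursion needs more general objectives. A *penalty of size $\Lambda$* is a known differentiable convex function $h:\mathbb R^d\to\mathbb R$ with $2R+\sup_\Theta\|\nabla h\|\le\Lambda$. Write
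$$
g(x)=t(x)-\bar t,\qquad f_h(\theta)=A(\theta)-\theta\cdot\bar t+h(\theta),\qquad f_h^*=\min_\Theta f_h .
$$
The ridge penalty has size $2R+\lambda D$. A point $\theta\in\Theta$ is *$\gamma$-optimal for $h$* if $f_h(\theta)\le f_h^*+\gamma$.

Both algorithms are described using *exact draws* from $p_\theta$. Section 3.2 replaces each draw by a run of the chain.

> **Algorithm 1: $\mathrm{Cut}(h,\gamma,\delta)$.**
>
> Set $r=\min\{D,\gamma/(4\Lambda)\}$. Run Vaidya's cutting-plane method (Theorem 6) on the box $[-2D,2D]^d$ with radius $r$. Let $K$ be its bound on the number of queries, and let $M=\lceil(2/\gamma)\log(K/\delta)\rceil$.
>
> 1. Given query $y_k$, set $\theta_k=\Pi_\Theta[y_k]$.
>    - If $\|y_k-\theta_k\|>r$, call $k$ *far* and answer $b_k=y_k-\theta_k$.
>    - Otherwise call $k$ *near*, make exact draws $x_1,\dots,x_M$ from $p_{\theta_k}$, and answer $b_k=\frac1M\sum_ig(x_i)+\nabla h(\theta_k)$. If $b_k=0$, stop and output $\theta_k$.
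> 2. Let $U=\{u\in[-D,D]^d: b_k\cdot(u-\theta_k)\le0\text{ for all far }k\}$. By linear programming, find a probability vector $w$ on the near indices that minimizes $\max_{u\in U}\sum_kw_k\,b_k\cdot(\theta_k-u)$.
> 3. Output $\sum_kw_k\theta_k$.

The second algorithm uses two absolute constants, $L\ge2$ and $c_1$, which are fixed in Lemma 12. Put $v=\tau_{\rm rel}\lceil10+4\log_2L\rceil$ and
$$
\rho(z)=\begin{cases}e^{z/2},&z\le2\log L,\\ L(1+z/2-\log L),&z>2\log L.\end{cases}
$$
This function is positive, increasing, convex and differentiable, with $\rho'\le L/2$.

A *batch of length $m$ at $\theta$* starts with an exact draw $x_1\sim p_\theta$, obtains each $x_{i+1}$ from $x_i$ by $v$ transitions of $\mathbb M_\theta$, and returns $G=\sum_{i=1}^mg(x_i)$. Independent batches $G_1,\dots,G_n$ define the convex *surrogate*
$$
\widehat W(u)=\frac1n\sum_{k=1}^n\rho\Big((u-\theta)\cdot G_k+m\big(h(u)-h(\theta)\big)\Big).\tag{1}
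$$

> **Algorithm 2: $\mathrm{Solve}_j(h,\delta)$, with target accuracy $\gamma_j=2^{-10j-2}$.**
>
> If $j=1$, output $\mathrm{Cut}(h,\gamma_1,\delta)$. Otherwise set $m=2^{10(j-1)}$, $\delta'=\delta/37$ and $n=\lceil c_1(d+\log^2(1/\delta'))\rceil$.
>
> 1. Set $\theta_0=\mathrm{Solve}_{j-1}(h,\delta')$.
> 2. For $i=0,\dots,17$, with $\omega_i=\frac14(2/3)^i$:
>    - Form $\widehat W$ from $n$ fresh batches of length $m$ at $\theta_i$.
>    - Set $u_i=\mathrm{Solve}_{j-1}\big(h+\frac4{\omega_im}\widehat W,\ \delta'\big)$.
>    - Set $\theta_{i+1}=(\theta_i+u_i)/2$.
> 3. Output $\theta_{18}$.

Differentiating (1) gives $\|\nabla\widehat W\|\le Lm\Lambda/2$ on $\Theta$. Since $\omega_i\ge2^{-12}$ for $i\le17$, every recursive call receives a penalty of size $(1+2^{13}L)\Lambda$.

## 3 Background

### 3.1 Mixing and Relaxation Times

As in [4], we assume known constants $C\ge1$ and $\alpha<1$ such that
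$$
\|\mathbb M_\theta^sq-p_\theta\|_{TV}\le C\alpha^s\tag{2}
$$
for every $\theta\in\Theta$, every starting distribution $q$ and every $s$. The algorithms use this only through two integers.

The first is any $\tau$ for which the left side of (2) is always at most $1/4$ at $s=\tau$. One may take $\tau=\lceil\log(4C)/(1-\alpha)\rceil$. The distance after $k\tau$ steps is then at most $2^{-k}$ [13, Section 4.5].

For the second, let $P_\theta$ denote the action of the kernel on functions, and let $E_\theta$ map a function to its mean under $p_\theta$. We write $\tau_{\rm rel}$ for any positive integer such that
$$
\|P_\theta^{\tau_{\rm rel}}-E_\theta\|_{L^2(p_\theta)\to L^2(p_\theta)}\le\tfrac12\qquad\text{for all }\theta\in\Theta .
$$
By Lemma 9, $4\tau$ is always a valid choice, so we assume $\tau_{\rm rel}\le4\tau$. For reversible chains, $\lceil2/(1-\alpha)\rceil$ is also valid, whatever the value of $C$. Reversibility is not otherwise assumed.

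### 3.2 Replacing Exact Draws

Suppose an algorithm makes at most $n_*$ exact draws. Replace each by
$$
\tau\lceil\log_2(n_*/\delta)\rceil\tag{3}
$$
transitions from an arbitrary state. Given the past, each replacement can be coupled to an exact draw except with probability $\delta/n_*$. The failure probability therefore grows by at most $\delta$. The starting state may depend on the past, so both algorithms can run on a single persistent chain.

## 4 Main Results

This section states the results and outlines the arguments. Complete proofs are in the appendix.

### 4.1 Exponential Moments

For $\theta,u\in\Theta$, define
$$
X_{\theta,u}(x)=(u-\theta)\cdot g(x)+h(u)-h(\theta).
$$

**Lemma 1.** *Under $p_\theta$,*
$$
\mathbb E\,e^{X_{\theta,u}}=e^{f_h(u)-f_h(\theta)}\qquad\text{and}\qquad \mathbb E\,e^{X_{\theta,u}/2}\ge e^{f_h((\theta+u)/2)-f_h(\theta)} .
$$

*Proof.* For every vector $z$, we have $\mathbb E e^{z\cdot g}=\exp(A(\theta+z)-A(\theta)-z\cdot\bar t)$. The first claim is the case $z=u-\theta$. For the second, take $z=(u-\theta)/2$ and use the convexity of $h$. ∎

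The first identity is the one used in [7]. Its role below resembles that of the central condition for fast rates in statistical learning [6].

### 4.2 Convergence up to Logarithmic Factors

**Theorem 2.** *Let $h$ have size $\Lambda$, and let $0<\gamma\le1$ and $0<\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 outputs a point that is $\gamma$-optimal for $h$. It uses at most*
$$
K=O\big(d\log(2d+dD\Lambda/\gamma)\big)
$$
*projections and at most $K\lceil(2/\gamma)\log(K/\delta)\rceil$ exact draws.*

*Proof sketch.* Let $u^*$ minimize $f_h$. By Lemma 1 and Markov's inequality, a near query satisfies $f_h(\theta_k)-f_h^*\le b_k\cdot(\theta_k-u^*)+\gamma/2$ except with probability $e^{-M\gamma/2}$. No variance bound enters. The weights $w$ form an accuracy certificate in the sense of [16, 8], which allows a good point to be chosen without evaluating $f_h$. ∎

With (3), this gives $\tilde O(\tau d/\epsilon)$ transitions. Three logarithmic factors are hidden. They come from the number of cuts, the union bound and the burn-in for each sample.

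### 4.3 Optimal Convergence

The main theorem removes all three factors from the leading term.

**Theorem 3.** *Let $\lambda\ge0$, $0<\epsilon\le1$ and $0<\delta\le1/2$, and put*
$$
\ell=\log\frac{d\,(2+RD+\lambda D^2)}\delta .
$$
*Run $\mathrm{Solve}_j(\frac\lambda2\|\cdot\|^2,\delta/2)$ for the least $j\ge1$ with $\gamma_j\le\epsilon$, replacing exact draws as in Section 3.2 with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, the output $\hat\theta\in\Theta$ satisfies $f(\hat\theta)-f(\theta^*)\le\epsilon$. The number of Markov transitions is at most*
$$
c\left(\frac{\tau_{\rm rel}\,\big(d+\log^2\frac1\delta\big)}\epsilon+\frac{\tau d\,\ell^3}{\sqrt\epsilon}\right).\tag{4}
$$
*In particular, it is $O\big(\tau(d+\log^2\frac1\delta)/\epsilon+\tau d\,\ell^6\big)$. Apart from running the chain and summing the sampled statistics, the algorithm uses $O(d\ell/\sqrt\epsilon)$ projections and $\mathrm{poly}(d,\ell)/\sqrt\epsilon$ real arithmetic operations.*

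*Proof sketch.* The surrogate estimates $W(u)=(\mathbb Ee^{X_{\theta,u}/2})^m$. By Lemma 1, $W(u)$ controls the objective at the midpoint of $\theta$ and $u$. Taking a half step matters because the importance weights then have bounded second moments whenever $\theta$ and $u$ are both $O(1/m)$-optimal. Consequently, $O(d)$ batches give a uniform one-sided approximation of $W$ on that sublevel set.

The sublevel set is unknown, and the surrogate can be misleading outside it. We therefore minimize the sum of $f_h$ and a multiple of the surrogate. The term $f_h$ keeps the solution inside the sublevel set, and the surrogate supplies the extra precision. This sum only has to be minimized to the previous accuracy.

Thus one problem reduces to 19 problems that are 1024 times less accurate, and the sampling costs form a geometric series dominated by the top level. Finally, a spectral expansion shows that samples within a batch need only be $O(\tau_{\rm rel})$ steps apart. ∎

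Partial steps have been used before to stabilize Monte Carlo likelihoods in practice, for example by Hummel, Hunter and Handcock [11].

### 4.4 Convergence in Distribution and in Parameters

**Corollary 4.** *On the event of Theorem 3,*
$$
\mathrm{KL}(p_{\theta^*}\|p_{\hat\theta})+\tfrac\lambda2\|\hat\theta-\theta^*\|^2\le\epsilon .
$$
*Hence, if $0<\lambda\epsilon_\theta^2\le2$, the guarantee $\|\hat\theta-\theta^*\|\le\epsilon_\theta$ costs at most*
$$
c\left(\frac{\tau_{\rm rel}\,(d+\log^2\frac1\delta)}{\lambda\epsilon_\theta^2}+\frac{\tau d\,\ell^3}{\sqrt\lambda\,\epsilon_\theta}\right)
$$
*transitions.*

*Proof.* The left side of the first display equals $f(\hat\theta)-f(\theta^*)-\nabla f(\theta^*)\cdot(\hat\theta-\theta^*)$. The inner product is nonnegative because $\theta^*$ minimizes $f$ over a convex set. For the second claim, take $\epsilon=\lambda\epsilon_\theta^2/2$. ∎

### 4.5 Lower Bound

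A *black-box algorithm* knows $t$, the data, $\Theta$, $\lambda$, $C$ and $\alpha$, but not the base measure or the kernels. It may adaptively request a transition of $\mathbb M_\theta$ from any state, for any $\theta\in\Theta$. Its computation is unrestricted. The algorithm of [4], stochastic gradient descent, contrastive divergence and Algorithms 1 and 2 are all of this kind.

**Theorem 5.** *Let $0<\epsilon\le1/48$ and $0<\alpha<1$, and suppose that*
$$
d_\epsilon:=\left\lfloor\min\left\{d,\ \frac{R^2D^2}{48\epsilon},\ \frac{R^2}\lambda\right\}\right\rfloor\ge1,
$$
*where $R^2/0=\infty$. There is a family of instances, with reversible chains satisfying (2) with $C=1$, for which the following holds. A black-box algorithm that is $\epsilon$-accurate with probability at least $3/4$ on every instance needs a budget of at least*
$$
\frac{d_\epsilon}{768\,(1-\alpha)\,\epsilon}
$$
*transitions.*

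*Proof sketch.* Take $d_\epsilon$ independent spins with small hidden biases, and a chain that resamples with probability $1-\alpha$ and otherwise stays put. An accurate solution reveals the signs of most of the biases, while each transition carries little information about any one sign. ∎

This is Assouad's method, in the spirit of the oracle lower bounds of [1]. Repeating samples to obtain a factor of the mixing time is an idea from [5].

## 5 Discussion

Fix $\delta=1/4$. Taking $\alpha=4^{-1/\tau}$ in Theorem 5 gives a lower bound of order $\tau d_\epsilon/\epsilon$. So if $d_\epsilon=d$ and $\epsilon\le\min\{1/48,\ell^{-6}\}$, the worst-case number of transitions is
$$
\Theta(\tau d/\epsilon).
$$
Without regularization, these conditions hold for all sufficiently small $\epsilon$. For reversible chains with given $C$ and $\alpha$, the answer for small $\epsilon$ is likewise $\Theta\big(d/((1-\alpha)\epsilon)\big)$.

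The other two terms in $d_\epsilon$ correspond to the stochastic gradient bounds $\tilde O(\tau R^2D^2/\epsilon^2)$ and $\tilde O(\tau R^2/(\lambda\epsilon))$. When one of these terms attains the minimum, Theorem 5 shows that stochastic gradient descent is already optimal up to logarithms. Theorem 3 settles the remaining regime.

For parameter distance, the bound of [4] grows as $\lambda^{-3}$ when $\lambda\to0$, and the stochastic gradient bound grows as $\lambda^{-2}$. The bound of Corollary 4 grows as $\lambda^{-1}$.

## 6 Example

Consider an Ising model on a graph with $N$ vertices and maximum degree $\Delta$. Constrain the interactions by $|\theta_{ij}|\le\beta$, where $\Delta$ and $\beta$ are constants with $\Delta\tanh\beta<1$. Constrain the fields by $|\theta_i|\le B$, where $B\ge1$.

Random-scan Gibbs sampling is reversible. By the mixing bound recalled in [4, Section 3.1], it satisfies (2) with $C=O(N)$ and $1/(1-\alpha)=O(N)$. Thus $\tau_{\rm rel}=O(N)$ and $\tau=O(N\log N)$. Also $d=R^2=O(N)$ and $D^2=O(NB^2)$. For $\lambda=0$ and constant confidence, the guarantees are as follows.

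| Method | Single-site updates |
|---|---|
| Gradient descent [4] | $\tilde O(N^5B^4/\epsilon^3)$ |
| Stochastic gradient, using convexity | $\tilde O(N^3B^2/\epsilon^2)$ |
| Stochastic gradient, using curvature $\nu$ | $\tilde O(N^2/(\nu\epsilon))$ |
| Theorem 3 | $O(N^2/\epsilon)+\tilde O(N^2/\sqrt\epsilon)$ |

Here $\nu$ is the least eigenvalue of $\nabla^2A$ over $\Theta$. A spin with field $B$ has variance $O(e^{-2B})$, so $1/\nu$ is at least exponential in $B$. In the last row, $B$ appears only inside a logarithm in the second term.

## 7 Conclusions

Maximum likelihood learning over a fast-mixing set costs on the order of $d/\epsilon$ relaxation times at high accuracy, regardless of conditioning. The analysis has several limitations.

The constants in Algorithm 2 are very large, and its purpose is to identify the optimal rate. Algorithm 1 is much simpler and loses only logarithmic factors. Both algorithms spend more arithmetic per iteration than gradient descent, and this can outweigh the sampling cost when $d$ is large and $\epsilon$ is moderate. We have not shown that the term $\log^2(1/\delta)$ or the second term of (4) is necessary. Finally, Theorem 5 concerns black-box algorithms, and it leaves room for faster methods that use the structure of a particular model.

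# Appendix

## A Background

### A.1 Optimization

**Theorem 6** (Vaidya [21]). *Let $0<r\le D$. There is a deterministic algorithm which, given a separation oracle for a convex subset of $[-2D,2D]^d$, either queries a point of the set or correctly reports that the set contains no ball of radius $r$. It makes at most $K=O(d\log(2dD/r))$ queries and $\mathrm{poly}(K)$ arithmetic operations.*

We use the following consequence. Suppose that every query $y_k$ is rejected, with an arbitrary nonzero vector $b_k$ as the separating direction. Then, when the method stops, every closed ball of radius $r$ in the box contains a point $z$ such that
$$
b_k\cdot(z-y_k)\ge0\quad\text{for some }k.\tag{5}
$$
Otherwise, the answers would be those of a valid separation oracle for that ball, and the method would have failed on it.

### A.2 Concentration Results

**Theorem 7.** *Let $\widehat{\mathbb P}$ be the empirical distribution of $n$ independent draws from a distribution $\mathbb P$ on $\mathbb R^d$. With probability at least $1-\delta$, every set $H=\{G:a\cdot G>b\}$ satisfies*
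$$
|\widehat{\mathbb P}(H)-\mathbb P(H)|\le c\sqrt{\frac{d+\log(1/\delta)}n}.
$$

These sets have VC dimension $d+1$. The statement is [22, Theorem 8.3.23] combined with the bounded differences inequality.

**Theorem 8** (special case of [12, Theorem 3.1]). *Let $V_1,\dots,V_n$ be i.i.d., with $\mathbb P[|V_1|>L(1+z)]\le40e^{-\sqrt z}$ for all $z\ge0$. With probability at least $1-\delta$,*
$$
\Big|\frac1n\sum_kV_k-\mathbb EV_1\Big|\le cL\left(\sqrt{\frac{\log(2/\delta)}n}+\frac{\log^2(2/\delta)}n\right).
$$

The tail assumption implies that $V_1-\mathbb EV_1$ has $\psi_{1/2}$ Orlicz norm at most $cL$, which is the hypothesis used in [12].

## B Preliminary Results

The first lemma is a standard comparison of mixing coefficients.

**Lemma 9.** *The choice $\tau_{\rm rel}=4\tau$ is valid. For reversible chains, so is $\tau_{\rm rel}=\lceil2/(1-\alpha)\rceil$.*

*Proof.* Drop the subscript $\theta$, and let $\xi_s=\sup_x\|P^s(x,\cdot)-p\|_{TV}$. The Cauchy–Schwarz inequality for the measure $|P^s(x,\cdot)-p|$ gives
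$$
|(P^s-E)\phi(x)|^2\le2\xi_s\big(P^s\phi^2(x)+E\phi^2\big).
$$
Integrating over $x\sim p$ gives $\|P^s-E\|\le2\sqrt{\xi_s}$. The first claim follows since $\xi_{4\tau}\le1/16$.

If $P$ is self-adjoint, then $\|P-E\|^s=\|P^s-E\|\le2\sqrt{C\alpha^s}$ for all $s$. Hence $\|P-E\|\le\sqrt\alpha$. Finally, $\alpha^{s/2}\le1/e$ when $s\ge2/(1-\alpha)$. ∎

The next lemma compares a product along a chain with a product of independent terms. Operator expansions of this kind are standard in Chernoff bounds for Markov chains [14]. What matters here is that the error is governed by the variance.

**Lemma 10.** *Let $x_1,\dots,x_m$ be a stationary chain whose kernel satisfies $\|P-E\|\le\zeta$. Let $0\le\phi\le b$ have mean $a>0$, and suppose that $\zeta b\le a/2$. Then*
$$
\Big|\mathbb E\prod_{i=1}^m\phi(x_i)-a^m\Big|\le a^m\left(\exp\frac{2\zeta m\operatorname{Var}\phi}{a^2}-1\right).
$$

*Proof.* Rescale $\phi$ so that $a=1$. Let $\Phi$ be multiplication by $\phi$, and let $Q=P-E$. The expectation is $w_m=\langle1,\Phi(P\Phi)^{m-1}1\rangle$. Set $w_0=1$. Expanding each $P$ as $E+Q$, and grouping the terms by the position of the first $E$, gives
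$$
w_m=\sum_{k=1}^me_kw_{m-k},\qquad e_k=\langle1,\Phi(Q\Phi)^{k-1}1\rangle .
$$
Here $e_1=1$. Both $Q$ and its adjoint annihilate constants, so for $k\ge2$,
$$
|e_k|=\big|\langle\phi-1,Q(\Phi Q)^{k-2}(\phi-1)\rangle\big|\le\zeta(\zeta b)^{k-2}\operatorname{Var}\phi .
$$
Thus $\sum_{k\ge2}|e_k|\le y$, where $y=2\zeta\operatorname{Var}\phi$. By induction, $|w_i|\le(1+y)^i$ and $|w_i-w_{i-1}|\le y(1+y)^{i-1}$. Summing over $i$ gives $|w_m-1|\le(1+y)^m-1\le e^{my}-1$. ∎

## C Convergence up to Logarithmic Factors

*Proof of Theorem 2.* The counts follow from Theorem 6 and the definition of $M$.

Fix a minimizer $u^*$ of $f_h$ in $\Theta$. At a near query, the convexity of $h$ gives
$$
M\,b_k\cdot(u^*-\theta_k)\le\sum_{i=1}^MX_{\theta_k,u^*}(x_i).
$$
By Lemma 1, conditionally on the past,
$$
\mathbb E\exp\Big(M\big[b_k\cdot(u^*-\theta_k)+f_h(\theta_k)-f_h^*\big]\Big)\le1 .
$$
Apply Markov's inequality and a union bound. With probability at least $1-Ke^{-M\gamma/2}\ge1-\delta$, all near queries satisfy
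$$
f_h(\theta_k)-f_h^*\le b_k\cdot(\theta_k-u^*)+\gamma/2.\tag{6}
$$
If the algorithm stops because $b_k=0$, then (6) proves the claim.

Otherwise, note that $\Theta\subseteq U$ by the optimality condition for projections. Take any $u\in U$. The ball of radius $r$ around $u$ lies in the box, so it contains a point $z$ satisfying (5) for some $k$. This index cannot be far, because a far index has
$$
b_k\cdot(z-y_k)=b_k\cdot(z-u)+b_k\cdot(u-\theta_k)-\|b_k\|^2\le\|b_k\|(r-\|b_k\|)<0 .
$$
So $k$ is near, and $\|b_k\|\le\Lambda$. Therefore
$$
b_k\cdot(\theta_k-u)=b_k\cdot(\theta_k-y_k)+b_k\cdot(y_k-z)+b_k\cdot(z-u)\le2r\Lambda\le\gamma/2 .
$$
This shows that near indices exist, and that $\max_{u\in U}\min_{k\text{ near}}b_k\cdot(\theta_k-u)\le\gamma/2$. By the minimax theorem, the computed weights satisfy $\sum_kw_kb_k\cdot(\theta_k-u)\le\gamma/2$ for every $u\in U$, including $u^*$. Averaging (6) with these weights and using the convexity of $f_h$ completes the proof. ∎

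## D Optimal Convergence

We first analyze one batch, then the surrogate, then one step of Algorithm 2, and finally the recursion.

**Lemma 11.** *Let $m\ge32$ and $L\ge2$. Let $x_1,\dots,x_m$ be a stationary chain with $\|P-E\|\le\zeta:=2^{-10}L^{-4}$. Let $X$ be a bounded function with*
$$
\mathbb Ee^X\le e^{3/m},\qquad\mathbb Ee^{X/2}\ge e^{-1/m}.
$$
*Put $Z=\sum_iX(x_i)$ and $W=(\mathbb Ee^{X/2})^m$. Then, with $c$ independent of $L$:*

*(a) $\mathbb P[Z>z]\le40e^{-\sqrt z}$ for all $z\ge0$;*

*(b) $\mathbb E\min\{e^{Z/2},L\}\ge W-c/L$;*

*(c) $\mathbb E\rho(Z)\le W+c/L$.*

*Proof.* The hypotheses give
$$
\mathbb E(e^{X/2}-1)^2\le e^{3/m}-2e^{-1/m}+1\le8/m.\tag{7}
$$
For $s\ge2$, let $Z_s=\sum_i\min\{X(x_i),s\}$. Since $e^{s/2}-1\ge e^{s/2}/2$, Markov's inequality and a union bound give
$$
\mathbb P[Z\ne Z_s]\le32e^{-s}.\tag{8}
$$

For $0<\beta\le1/2$, let $\phi=\exp(\beta\min\{X,s\})$. Its exponent lies between $0$ and $X/2$, so $|\phi-1|\le|e^{X/2}-1|$. By (7) and Jensen's inequality,
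$$
\operatorname{Var}\phi\le\mathbb E(\phi-1)^2\le8/m,\qquad \tfrac12\le\mathbb E\phi\le e^{3/(2m)} .
$$
Whenever $\zeta e^{\beta s}\le1/4$, Lemma 10 therefore gives
$$
\big|\mathbb Ee^{\beta Z_s}-(\mathbb E\phi)^m\big|\le e^{3/2}(e^{64\zeta}-1)\le L^{-4}.\tag{9}
$$

Part (a) is trivial for $z<4$. For $z\ge4$, take $s=\sqrt z$ and $\beta=1/s$. Then (9) gives $\mathbb Ee^{Z_s/s}\le8$, and so $\mathbb P[Z_s>s^2]\le8e^{-s}$. Adding (8) proves (a).

For the other parts, take $s=4\log L$ and $\beta=1/2$, so that $\phi\le L^2$. By (7),
$$
0\le\mathbb Ee^{X/2}-\mathbb E\phi\le\mathbb E\big[(e^{X/2}-1)\mathbf 1_{X>s}\big]\le\frac{16}{mL^2}.
$$
Both means are at most $e^{3/(2m)}$, so their $m$-th powers differ by at most $16e^{3/2}/L^2$. Together with (9), this gives
$$
|\mathbb Ee^{Z_s/2}-W|\le c/L^2.\tag{10}
$$

Next, apply Lemma 10 to $\phi^2$. This function is at most $L^4$, its mean lies in $[1/4,e^{3/m}]$, and
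$$
\operatorname{Var}(\phi^2)\le(1+L^2)^2\,\mathbb E(\phi-1)^2\le32L^4/m.
$$
Hence $\mathbb Ee^{Z_s}\le e^3\exp(2^{10}\zeta L^4)=e^4$. Since $Z\ge Z_s$ and $\min\{y,L\}\ge y-y^2/L$ for $y\ge0$, we get
$$
\mathbb E\min\{e^{Z/2},L\}\ge\mathbb Ee^{Z_s/2}-e^4/L.
$$
With (10), this proves (b).

Finally, $\rho(z)\le e^{z/2}$ and $\rho(z)\le L(1+\max\{z,0\})$. The second bound and (a) give $\mathbb E\rho(Z)^2\le cL^2$. By the Cauchy–Schwarz inequality and (8),
$$
\mathbb E\rho(Z)\le\mathbb Ee^{Z_s/2}+\mathbb E\big[\rho(Z)\mathbf 1_{Z\ne Z_s}\big]\le\mathbb Ee^{Z_s/2}+cL\sqrt{32L^{-4}} .
$$
With (10), this proves (c). ∎

For the next two lemmas, fix a penalty $h$, a minimizer $u^*$ of $f_h$ in $\Theta$, a point $\theta\in\Theta$ and an integer $m\ge32$. Set $\eta=2^{-17}$ and define
$$
\Gamma(u)=m\big(f_h(u)-f_h^*\big),\qquad S=\{u\in\Theta:\Gamma(u)\le3\},\qquad W(u)=\big(\mathbb E_{p_\theta}e^{X_{\theta,u}/2}\big)^m .
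$$

**Lemma 12.** *There are absolute constants $L$ and $c_1$ with the following property. Suppose that $\Gamma(\theta)\le1$ and $n\ge c_1(d+\log^2(1/\delta))$. With probability at least $1-\delta$, the surrogate (1) satisfies*
$$
\widehat W(u)\ge W(u)-\eta\ \text{ for all }u\in S,\qquad\text{and}\qquad\widehat W(u^*)\le W(u^*)+\eta.\tag{11}
$$

*Proof.* A batch is a stationary chain with kernel $P_\theta^v$. The choice of $v$ gives $\|P_\theta^v-E_\theta\|\le2^{-10}L^{-4}$.

Let $u\in S$. Lemma 1 gives $\mathbb Ee^{X_{\theta,u}}\le e^{3/m}$. The midpoint of $\theta$ and $u$ lies in $\Theta$, so Lemma 1 also gives $\mathbb Ee^{X_{\theta,u}/2}\ge e^{f_h^*-f_h(\theta)}\ge e^{-1/m}$. Hence Lemma 11 applies to
$$
Z_u(G)=(u-\theta)\cdot G+m\big(h(u)-h(\theta)\big).
$$

Let $\widehat{\mathbb P}$ be the empirical distribution of the $n$ independent batches. Since $\rho(z)\ge\min\{e^{z/2},L\}$,
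$$
\widehat W(u)\ge\int_0^L\widehat{\mathbb P}\big[Z_u(G)>2\log y\big]\,dy .
$$
Every event in this integral has the form covered by Theorem 7. With $\mathbb P$ in place of $\widehat{\mathbb P}$, the integral equals $\mathbb E\min\{e^{Z_u/2},L\}$. So by Lemma 11(b), with probability at least $1-\delta/2$, all $u\in S$ satisfy
$$
\widehat W(u)\ge W(u)-\frac cL-cL\sqrt{\frac{d+\log(2/\delta)}n}.
$$

By Lemma 11(a), Theorem 8 applies to $V_k=\rho(Z_{u^*}(G_k))$. So by Lemma 11(c), with probability at least $1-\delta/2$,
$$
\widehat W(u^*)\le W(u^*)+\frac cL+cL\left(\sqrt{\frac{\log(4/\delta)}n}+\frac{\log^2(4/\delta)}n\right).
$$
Choose $L$ so that the terms $c/L$ are at most $\eta/2$. Then choose $c_1$ so that the remaining error terms are at most $\eta/2$. ∎

**Lemma 13.** *Suppose that (11) holds and that $\Gamma(\theta)\le\omega$, where $2^{-12}\le\omega\le1/4$. If $u$ is $\frac1{4m}$-optimal for the penalty $h+\frac4{\omega m}\widehat W$, then*
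$$
\Gamma\big((\theta+u)/2\big)\le2\omega/3 .
$$

*Proof.* Write $\kappa=4/\omega$ and $\Gamma_0=\Gamma(\theta)$, and note that $2\kappa\eta\le1/4$. Lemma 1 and Jensen's inequality give
$$
W(z)\ge e^{\Gamma((\theta+z)/2)-\Gamma_0}\ \text{ for }z\in\Theta,\qquad W(u^*)\le e^{-\Gamma_0/2}.
$$
Consider the convex set
$$
Y=\{z\in\Theta:\Gamma(z)+\kappa\widehat W(z)\le\kappa\widehat W(u^*)+1/4\}.
$$
It contains $u^*$, and it contains $u$ by hypothesis. By (11), every $z\in Y\cap S$ satisfies
$$
\Gamma(z)+\kappa\,e^{\Gamma((\theta+z)/2)-\Gamma_0}\le\kappa\,e^{-\Gamma_0/2}+\tfrac12.\tag{12}
$$
Since $\Gamma\ge0$ on $\Theta$, such a point has
$$
\Gamma(z)\le\tfrac12+\kappa\big(e^{-\Gamma_0/2}-e^{-\Gamma_0}\big)\le\tfrac12+\kappa\Gamma_0/2\le\tfrac52 .
$$

If $u$ were outside $S$, the segment from $u^*$ to $u$ would contain a point with $\Gamma=3$. That point would lie in $Y\cap S$, contradicting the last display. Hence $u\in S$, and (12) holds for $z=u$. Dropping the term $\Gamma(u)$ and rearranging gives
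$$
e^{\Gamma((\theta+u)/2)}\le e^{\Gamma_0/2}\Big(1+\frac{\omega}8e^{\Gamma_0/2}\Big).
$$
Taking logarithms, $\Gamma((\theta+u)/2)\le\omega/2+e^{1/8}\omega/8\le2\omega/3$. ∎

*Proof of Theorem 3.*

**Accuracy.** We show by induction on $j$ that, for every penalty $h$, the output of $\mathrm{Solve}_j(h,\delta)$ with exact draws is $\gamma_j$-optimal with probability at least $1-\delta$. The case $j=1$ is Theorem 2.

For $j\ge2$, we have $\gamma_{j-1}=1/(4m)$. The algorithm makes 19 recursive calls and builds 18 surrogates. The inputs of each of these operations are fixed before its samples are drawn.

If the first call succeeds, then $\Gamma(\theta_0)\le\omega_0$. Suppose that $\Gamma(\theta_i)\le\omega_i$. By Lemma 12, the next surrogate satisfies (11) except with conditional probability $\delta'$. By the induction hypothesis, the next call succeeds except with conditional probability $\delta'$. If both succeed, Lemma 13 gives $\Gamma(\theta_{i+1})\le\omega_{i+1}$.

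So with probability at least $1-37\delta'=1-\delta$,
$$
f_h(\theta_{18})-f_h^*\le\frac{(2/3)^{18}}{4m}\le\frac{2^{-10}}{4m}=\gamma_j .
$$
The theorem applies this with failure probability $\delta/2$, and replacing the exact draws adds at most $\delta/2$.

**Transitions within batches.** The choice of $j$ gives $2^{10j}\le2^{10}/\epsilon$. At depth $i$ of the recursion there are $19^i$ calls, each with failure parameter $37^{-i}\delta/2$. For $i\le j-2$, each call draws $O(d+\log^2(1/\delta)+i^2)$ batches of length $2^{10(j-1-i)}$. Since $v=O(\tau_{\rm rel})$, the total number of transitions within batches is at most
$$
c\,\tau_{\rm rel}\,2^{10j}\sum_{i\ge0}\Big(\frac{19}{1024}\Big)^i\big(d+\log^2\tfrac1\delta+i^2\big)=O\!\left(\frac{\tau_{\rm rel}(d+\log^2\frac1\delta)}\epsilon\right).
$$

**Transitions replacing exact draws.** Each of the $19^{j-1}$ calls to Algorithm 1 has constant accuracy $\gamma_1$ and a penalty of size at most $(1+2^{13}L)^j(2R+\lambda D)$. It therefore has $K=O(d(\ell+j))$ and $M=O(\ell+j)$. Each batch uses one further exact draw. In total, there are at most
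$$
n_*=O\big(19^jd(\ell+j)^2\big)
$$
exact draws, on every execution. By (3), each costs $O(\tau(\ell+j))$ transitions. Since $19^jj^3=O(2^{5j})=O(\epsilon^{-1/2})$, the total is $O(\tau d\ell^3/\sqrt\epsilon)$.

This proves (4). The simplified bound follows from $\tau_{\rm rel}\le4\tau$ and $2\ell^3/\sqrt\epsilon\le1/\epsilon+\ell^6$.

**Other work.** There are at most $19^{j-1}K=O(d\ell/\sqrt\epsilon)$ projections. By (1), the value and gradient of a new penalty can be computed from one value and gradient of its parent, using $O(nd)$ further operations. Apart from sampling and summing statistics, each call therefore uses $\mathrm{poly}(d,\ell,j)$ operations of its own. There are $O(19^j)$ calls, and $19^j\,\mathrm{poly}(j)=O(\epsilon^{-1/2})$. ∎

## E Lower Bound

*Proof of Theorem 5.* Write $k=d_\epsilon$ and $a=\sqrt{48\epsilon/k}\le1$.

**The instances.** The state space is $\{-1,1\}^k$, and $t(x)=Rx/\sqrt k$, padded with zeros to length $d$. The data consist of two opposite points, so $\bar t=0$. Put $s_i=R\theta_i/\sqrt k$, and let
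$$
\Theta=\{\theta:|s_i|\le a\text{ for }i\le k,\ \ \theta_i=0\text{ for }i>k\}.
$$
On this set, $\|\theta\|^2\le a^2k^2/R^2=48\epsilon k/R^2\le D^2$.

For $\sigma\in\{-1,1\}^k$, take the base measure $\mu_\sigma(x)=e^{-a\sigma\cdot x}$. The spins are then independent, with natural parameters $s_i-a\sigma_i$. The chain stays in place with probability $\alpha$, and otherwise draws a fresh sample from $p_\theta$. It is reversible and satisfies (2) with $C=1$.

**Accuracy determines most signs.** Up to an additive constant,
$$
f(\theta)=\sum_{i=1}^k\Big(\log\cosh(s_i-a\sigma_i)+\frac{\lambda'}2s_i^2\Big),\qquad\lambda'=\frac{\lambda k}{R^2}\le1 .
$$
Call coordinate $i$ *wrong* if $s_i\sigma_i\le0$. The summand of a wrong coordinate is at least
$$
\log\cosh a\ge a^2/2-a^4/12\ge5a^2/12.
$$
At the feasible value $s_i=a\sigma_i/2$, the summand is at most $a^2/4$. Each wrong coordinate thus contributes at least $a^2/6=8\epsilon/k$ to the suboptimality, and an $\epsilon$-accurate point has at most $k/8$ wrong coordinates. For an algorithm that succeeds with probability $3/4$, the expected fraction of wrong coordinates is at most $1/8+1/4=3/8$.

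**Signs are hard to learn.** Suppose the algorithm requests at most $n$ transitions. Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Since $(\log\cosh)''\le1$, the two stationary distributions at any $\theta$ have KL divergence at most $(2a)^2/2=2a^2$. By joint convexity, the two answers to any request have divergence at most $2a^2(1-\alpha)$.

By the chain rule and Pinsker's inequality, the two output distributions are within total variation distance $\sqrt{na^2(1-\alpha)}$. Every output is wrong in coordinate $i$ for at least one of $\sigma$ and $\sigma'$. So the two probabilities of being wrong there sum to at least $1-\sqrt{na^2(1-\alpha)}$. Averaging over $\sigma$ and $i$ gives
$$
\frac38\ge\frac12\Big(1-\sqrt{na^2(1-\alpha)}\Big).
$$
Hence
$$
n\ge\frac1{16a^2(1-\alpha)}=\frac{k}{768(1-\alpha)\epsilon}.\qquad∎
$$

**Remark 14.** The same proof applies to random-scan Gibbs sampling on these instances. A transition updates coordinate $i$ with probability $1/k$, so the divergence per request is at most $2a^2/k$. At least $k^2/(768\epsilon)$ updates are then needed, which has the same order as the leading term in Section 6 when $k=N$.
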